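# Multi-view Clustering by Unfolding under Arbitrary Lipschitz Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Lebeau, Seddik and Goulart computed the performance of spectral clustering on an unfolded multi-view tensor when every view is a scalar multiple of one latent data matrix. They asked for an extension to general view functions. We give one for all Lipschitz views, with any number of views and with noise that may be correlated and non-Gaussian. We determine the limiting spectrum, the isolated eigenvalues, the alignment of their eigenvectors with the labels, and the distribution of the eigenvector entries. We also prove a converse: when the views are unknown linear maps, no estimator beats the unfolding in the minimax sense. In particular, the algorithmic threshold found by Lebeau et al. is the statistical threshold of that larger model.

## 1 Introduction

Multi-view data describe the same individuals through several sensors or descriptors. Suppose that individual $j\in[n]$ has a label $\ell_j$ and a latent vector $M_j\in\mathbb R^p$, and that we observe

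$$T_j=\big(f_1(M_j),\dots,f_m(M_j)\big)+W_j\in\mathbb R^d. \tag{1}$$

The $f_k$ are the view functions and $W_j$ is noise. The basic latent model is $M_j=\ell_j\mu+Z_j$, with $\ell_j=\pm1$ and $Z_j$ standard Gaussian. The unfolding method estimates the labels by an eigenvector of the Gram matrix $(T_i^\top T_j)_{i,j}$.

The choice $f_k(M)=h_kM$ gives the nested matrix-tensor model of Seddik et al. (2023). For this model, with white Gaussian noise and $p,n,m$ of the same order, Lebeau, Seddik and Goulart (2024), henceforth LSG, obtained the limiting spectrum, the phase transition and the clustering accuracy of the unfolding method. They left general $f_k$ open. They also stressed that their threshold concerns one algorithm and is not a statistical limit.

Our contributions are the following.

- For arbitrary Lipschitz views, we find the limiting spectrum, every isolated eigenvalue and its alignment with the labels (Theorems 1 and 2). There is no upper bound on $m$ or $d$. Theorems 1 and 2 of LSG are a special case. We also show that below the threshold no eigenvector is aligned with the labels.
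- We find the limiting distribution of the eigenvector entries, and hence the clustering accuracy (Theorem 3). This extends Theorem 5 of LSG to models without rotational invariance.
- We prove that the unfolding is minimax optimal for unknown linear views (Theorem 4).

**Related work.** Long spiked matrices with white noise were analyzed by Ben Arous et al. (2023) and Feldman (2023), and symmetric unfoldings by Szwagier et al. (2026). Baharav et al. (2025) and Yang et al. (2026) treat finitely many views with low-rank signals. Guionnet et al. (2023) treat one entrywise nonlinearity.

Lipschitz images of Gaussian vectors were used as a data model by Louart and Couillet (2018) and Seddik et al. (2020). The closest result is that of Wang, Wu and Fan (2024), who locate the spikes and eigenvector alignments of nonlinear sample covariance matrices when $d\asymp n$. In that regime, Theorems 1 and 2(i) are essentially theirs. An unfolded tensor has $d\asymp n^2$, and its spectrum must be resolved on a scale much smaller than its location. Our estimates do this uniformly in $d$.

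The formulas have the subordination form known for deformed Wigner matrices (Capitaine et al., 2011; Capitaine, 2013). Lebeau, Chatelain and Couillet (2024) derived Gaussian eigenvector entries from rotational invariance. Theorem 3 uses instead the approximate normality of the inner product of two independent concentrated vectors, a phenomenon studied for log-concave vectors by Jiang et al. (2020).

**Proofs.** The appendices contain all proofs.

## 2 Tensors and Random Matrix Theory

### 2.1 General Notations

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb C^+$ for the open upper half-plane. The variable $N$ is standard normal, with distribution function $\Phi$. The Cauchy transform of a measure $\nu$ is $s\mapsto\int(s-\lambda)^{-1}\nu(d\lambda)$.

The unfolding $T^{(2)}$ is the $n\times d$ matrix with rows $T_j^\top$. When every view has dimension $p$, it is the mode-2 unfolding of a $p\times n\times m$ tensor.

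### 2.2 Random Matrix Tools

**Lemma 1** (Biane, 1997). *Let $\omega$ be a finite, compactly supported positive measure on $\mathbb R$, and put*

$$\Theta(w)=w+\int\frac{\omega(dt)}{w-t}.$$

*For each $s\in\mathbb C^+$ there is a unique $w(s)\in\mathbb C^+$ with $\Theta(w(s))=s$. The function $w$ is analytic.*

Taking imaginary parts gives

$$\frac{\Im s}{\Im w(s)}=1-\int\frac{\omega(dt)}{|w(s)-t|^2}. \tag{2}$$

Thus $\Im w(s)\ge\Im s$, and $|w(s)-s|\le\omega(\mathbb R)^{1/2}$ by Cauchy–Schwarz. It follows that $1/w$ is the Cauchy transform of a probability measure.

**Lemma 2** (Pisier, 1986; Bobkov et al., 2001). *Let $g,g'$ be independent standard Gaussian vectors and $g^\varrho=\varrho g+\sqrt{1-\varrho^2}\,g'$. For locally Lipschitz $U,U'$ whose gradients have polynomial growth, and for $k\ge2$,*

$$\|U-\mathbb EU\|_{L^k}\le c\sqrt k\,\|\nabla U\|_{L^k}, \tag{3}$$

$$\mathbb E[(U-\mathbb EU)U']=\int_0^1\mathbb E\big[\nabla U(g^\varrho)^\top\nabla U'(g)\big]\,d\varrho, \tag{4}$$

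*where $c$ is an absolute constant.*

## 3 Main Results

Let $F=(f_1,\dots,f_m)$ and $\kappa=(n/d)^{1/4}$. Everything may depend on $n$, except a constant $K$.

**Assumption.** The individuals are i.i.d., $p\le Kn$, $d\ge n/K$, and:

1. $M_j$ and $W_j$ are $K$-Lipschitz images of two independent standard Gaussian vectors, of dimensions $p$ and $d$, and $\mathbb EW_j=0$;
2. $\kappa F$ is $K$-Lipschitz and $\|\kappa\,\mathbb EF(M_j)\|\le K$;
3. $|\ell_j|\le K$ and $\mathbb E\ell_j^2=1$.

Condition 1 covers every mixture of unit-covariance Gaussians with bounded centers. Indeed, such a mixture is a Lipschitz image of the standard Gaussian, with a constant depending only on the bound on the centers (Mikulincer and Shenfeld, 2023). Condition 2 is the non-trivial scaling of LSG. Its restriction on the mean can be removed by centering the data; see the remark in Appendix C.

Set $x_j=\kappa T_j$, $X=[x_1,\dots,x_n]$, $C=\mathbb E[xx^\top]$ and $y=(\ell_j)_j/\sqrt n$. We study

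$$H=\frac{T^{(2)}T^{(2)\top}-\mathbb E\|T_1\|^2\,I_n}{\sqrt{nd}}=\frac{X^\top X-(\operatorname{tr}C)\,I_n}{n},$$

and denote its eigenpairs by $(\lambda_i,\hat u_i)$.

Let $(t_a,v_a)$ be the eigenpairs of $C$ with $t_a>0$. The normalized principal components $e_a=v_a^\top x/\sqrt{t_a}$ are orthonormal random variables. Define

$$\omega_n=\frac1n\sum_at_a^2\,\delta_{t_a},\qquad \sigma_n=\sum_a\mathbb E[\ell e_a]^2\,\delta_{t_a}+\Big(1-\sum_a\mathbb E[\ell e_a]^2\Big)\delta_0.$$

These measures have bounded mass and support (Appendix A). **We assume that they converge weakly to $\omega$ and $\sigma$**, as they always do along a subsequence. The functions $\Theta$ and $w$ are those associated with $\omega$ by Lemma 1.

### 3.1 Unfolding Along the Mode of the Individuals

**Theorem 1 (Limiting Spectral Distribution).** *Almost surely, $\frac1n\sum_i\delta_{\lambda_i}$ and $\sum_i\langle\hat u_i,y\rangle^2\delta_{\lambda_i}$ converge weakly to probability measures $\nu$ and $\nu_y$, whose Cauchy transforms are respectively*

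$$\frac1{w(s)}\qquad\text{and}\qquad\int\frac{\sigma(dt)}{w(s)-t}.$$

*Proof.* See Appendix B. ∎

To describe the spikes, define

$$\alpha(t)=\Big[1-\int\frac{\omega(dt')}{(t-t')^2}\Big]_+,\qquad \zeta=\sup_{t\ge0}\ \sigma(\{t\})\,\alpha(t).$$

Let $\zeta_n$ be the maximum of $\langle u,y\rangle^2$ over all unit eigenvectors $u$ of $H$.

**Theorem 2 (Spike Behavior).**

*(i) Let $t>0$ satisfy $\alpha(t)>0$. Suppose that, for large $n$, a fixed neighborhood of $t$ contains exactly $r\ge0$ eigenvalues of $C$, all converging to $t$. Put $\xi=\Theta(t)$. There is $\epsilon>0$ such that, almost surely for large $n$, exactly $r$ eigenvalues of $H$ lie within $\epsilon$ of $\xi$. They converge to $\xi$, and*

$$\sum_{|\lambda_i-\xi|<\epsilon}\langle\hat u_i,y\rangle^2\longrightarrow\sigma(\{t\})\,\alpha(t)\quad\text{almost surely}.$$

*If $\|C\|\to t$, they are the $r$ largest eigenvalues of $H$.*

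*(ii) In all cases, $\limsup\zeta_n\le\zeta$ almost surely.*

*Proof.* See Appendix C. ∎

### 3.2 Two Explicit Cases

In both examples, $M_j=\ell_j\mu+Z_j$ with uniform signs $\ell_j$ and fixed $\|\mu\|>0$. The noise is standard Gaussian, $p/n\to\gamma>0$, and $m\to\infty$ at any rate.

**The nested model.** Let $f_k(M)=h_kM$ with $\kappa^2\|h\|^2\to\rho>0$. The $d-p$ noise eigenvalues of $C$ equal $\kappa^2$ and produce a unit atom at zero, so $\omega=\delta_0+\gamma\rho^2\delta_\rho$. There is one spike $t=\rho(1+\|\mu\|^2)$. It has $\sigma(\{t\})=\|\mu\|^2/(1+\|\mu\|^2)$, and the rest of $\sigma$ is at zero. Hence

$$\zeta=\frac{\|\mu\|^2}{1+\|\mu\|^2}\Big[1-\frac1{\rho^2(1+\|\mu\|^2)^2}-\frac{\gamma}{\|\mu\|^4}\Big]_+. \tag{5}$$

In the notation of LSG,

$$\rho=\frac{\rho_Tc_2}{1-c_3},\qquad\|\mu\|^2=\frac{\beta_M^2(1-c_3)}{c_2},\qquad\gamma=\frac{c_1}{c_2},$$

and their matrix is $H+\gamma\rho I+o(1)$. Their cubic equation is $\Theta(-1/\tilde m)=\tilde s-\gamma\rho$, and (5) is their $\zeta^+$. By rotational invariance, taking random signs for $y$ loses nothing in that model.

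**Entrywise nonlinear views.** Let each $f_k$ apply a scalar function to every coordinate. Suppose these scalar functions satisfy $\kappa(f_1,\dots,f_m)^\top=Q\varphi$, where $Q$ has orthonormal columns and $\varphi:\mathbb R\to\mathbb R^L$ is a fixed Lipschitz map with $\mathbb E\varphi(N)=0$. Assume $\|\mu\|_\infty\to0$.

Put $b=\mathbb E[N\varphi(N)]$ and $\Sigma=\mathbb E[\varphi(N)\varphi(N)^\top]$, with eigenvalues $\rho_1,\dots,\rho_L$. The vector $\varphi(N+u)$ has mean $ub+O(u^2)$ and covariance $\Sigma+O(u)$. Therefore, in the coordinates given by $Q$, the signal part of $C$ is $I_p\otimes\Sigma+\mu\mu^\top\otimes bb^\top+o(1)$, and $\mathbb E[\ell x]=\mu\otimes b+o(1)$.

Each root $t\notin\{\rho_1,\dots,\rho_L\}$ of $\|\mu\|^2b^\top(t-\Sigma)^{-1}b=1$ is thus a simple spike, with

$$\alpha(t)=\Big[1-\frac1{t^2}-\gamma\sum_l\frac{\rho_l^2}{(t-\rho_l)^2}\Big]_+,\qquad \sigma(\{t\})=\frac1{t\,\|\mu\|^2\,b^\top(t-\Sigma)^{-2}b}.$$

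The informative eigenvector need not be the dominant one. Mix linear views with centered absolute values, so that $\Sigma=\operatorname{diag}(2,8)$ and $b=(\sqrt2,0)^\top$. For $\|\mu\|=1$ and $\gamma=1/10$, we get $t=4$ and alignment $7/32$. The eigenvalue $\Theta(4)$ is not to the right of the bulk. There, $w$ increases continuously to infinity, and (2) prevents it from crossing the atom of $\omega$ at $8$.

## 4 Performance Gaps in Multi-View Clustering

Clustering accuracy depends on the individual entries of the eigenvector, which the next theorem describes.

**Theorem 3 (Performance of Multi-View Spectral Clustering).** *In Theorem 2(i), let $r=1$ and $\alpha=\alpha(t)$. Let $e$ be the principal component of the spike, with values $e_j$ on the individuals. Let $\hat u$ be the corresponding unit eigenvector of $H$, signed so that $\sum_j\hat u_je_j\ge0$.*

*If $(\ell,e)$ converges in law to $(\ell_\infty,e_\infty)$, then almost surely the empirical distribution of $(\ell_j,\sqrt n\,\hat u_j)_{j\le n}$ converges weakly to the law of*

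$$\big(\ell_\infty,\ \sqrt\alpha\,e_\infty+\sqrt{1-\alpha}\,N\big),$$

*with $N$ independent of $(\ell_\infty,e_\infty)$. In particular, for labels $\pm1$ and $\alpha<1$, the fraction of individuals with $\operatorname{sign}\hat u_j=\ell_j$ converges to*

$$\mathbb E\,\Phi\Big(\sqrt{\tfrac{\alpha}{1-\alpha}}\ \ell_\infty e_\infty\Big).$$

*Proof.* See Appendix D. ∎

In the nested model, $e_\infty$ is Gaussian given the label, and the accuracy reduces to the value $\Phi(\sqrt{\zeta/(1-\zeta)})$ of LSG. For nonlinear views, $e_\infty$ need not be conditionally Gaussian.

We next ask whether another method could do better when the views are unknown. Consider linear views $f_k(M)=A_kM$, stacked into $A\in\mathbb R^{d\times p}$:

$$T^{(2)\top}=A\big(\sqrt n\,\mu y^\top+Z\big)+W. \tag{6}$$

Here $Z$ and $W$ are standard Gaussian and, as in Theorem 2 of LSG, $y$ is an arbitrary unit vector. For a given $A_0$, define

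$$\mathcal R_n=\sup_{\tilde y}\ \inf_{A^\top A=A_0^\top A_0,\ \|y\|=1}\ \mathbb E\langle\tilde y,y\rangle^2.$$

The supremum is over all unit-vector estimators. They may use $\mu$, $A_0$ and unlimited computation.

**Theorem 4 (Optimality of the Unfolding).** *Suppose that (6), with $A=A_0$ and uniform sign labels, satisfies the assumptions of Section 3. Then $\limsup\mathcal R_n\le\zeta$.*

*If the supremum defining $\zeta$ is attained at a spike as in Theorem 2(i) with $r=1$, then $\mathcal R_n\to\zeta$, and an eigenvector of $H$ attains this limit.*

*In particular, if $A_0^\top A_0=\|h\|^2I_p$ with the scaling of Section 3.2, then $\mathcal R_n$ converges to (5).*

*Proof.* See Appendix E. ∎

The last class contains the nested model. The advantage of tensor methods reported by LSG therefore relies on prior knowledge of how the views are related. Over linear views of the same total strength, the minimax gap is zero.

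## 5 Conclusion and Perspectives

For Lipschitz views, the spectrum of the unfolding and its alignment with the labels depend only on the two measures $\omega$ and $\sigma$. The clustering accuracy depends in addition on the joint law of the label and one principal component.

Our converse concerns linear views and an unstructured $y$. It does not exclude gains from exploiting discrete labels or a known nonlinear structure. The fluctuations at the phase transition are not addressed here.

## References

- T. Baharav, P. Nicol, R. Irizarry, R. Ma (2025). Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. arXiv:2507.22170.
- Z. Bai, J. Silverstein (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.*
- G. Ben Arous, D. Z. Huang, J. Huang (2023). Long random matrices and tensor unfolding. *Ann. Appl. Probab.*
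- F. Benaych-Georges, R. Nadakuditi (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*
- P. Biane (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*
- S. Bobkov, F. Götze, C. Houdré (2001). On Gaussian and Bernoulli covariance representations. *Bernoulli*.
- M. Capitaine (2013). Additive/multiplicative free subordination property and limiting eigenvectors of spiked additive deformations of Wigner matrices and spiked sample covariance matrices. *J. Theoret. Probab.*
- M. Capitaine, C. Donati-Martin, D. Féral, M. Février (2011). Free convolution with a semicircular distribution and eigenvalues of spiked deformations of Wigner matrices. *Electron. J. Probab.*
- M. Feldman (2023). Spiked singular values and vectors under extreme aspect ratios. *J. Multivariate Anal.*
- A. Guionnet, J. Ko, F. Krzakala, P. Mergny, L. Zdeborová (2023). Spectral phase transitions in non-linear Wigner spiked models. arXiv:2310.14055.
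- H. Jiang, Y. T. Lee, S. Vempala (2020). A generalized central limit conjecture for convex bodies. *Geometric Aspects of Functional Analysis*.
- H. Lebeau, F. Chatelain, R. Couillet (2024). Asymptotic Gaussian fluctuations of eigenvectors in spectral clustering. *IEEE Signal Process. Lett.*
- H. Lebeau, M. E. A. Seddik, J. H. de M. Goulart (2024). Performance gaps in multi-view clustering under the nested matrix-tensor model. *ICLR*; arXiv:2402.10677.
- C. Louart, R. Couillet (2018). Concentration of measure and large random matrices with an application to sample covariance matrices. arXiv:1805.08295.
- D. Mikulincer, Y. Shenfeld (2023). On the Lipschitz properties of transportation along heat flows. *Geometric Aspects of Functional Analysis*.
- G. Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- M. E. A. Seddik, M. Achab, H. Goulart, M. Debbah (2023). A nested matrix-tensor model for noisy multi-view clustering. arXiv:2305.19992.
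- M. E. A. Seddik, C. Louart, M. Tamaazousti, R. Couillet (2020). Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures. *ICML*.
- T. Szwagier, X. Mai, J. H. de M. Goulart (2026). A random matrix analysis of symmetric tensor unfolding. arXiv:2611.05137.
- Z. Wang, D. Wu, Z. Fan (2024). Nonlinear spiked covariance matrices and signal propagation in deep neural networks. *COLT*.
- X. Yang, S. Sen, Y. M. Lu (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

## Appendix A. Concentration Estimates

For deterministic $V$, write $U=\mathcal O(V)$ if $\|U\|_{L^k}\le K_kV$ for every fixed $k$ and all large $n$, uniformly in the indices and spectral parameters considered. These bounds multiply, by Hölder's inequality. A bound $\mathcal O(n^{-c})$ with $c>0$ implies almost sure convergence to zero. The symbol $\mathbb E_j$ integrates over individual $j$.

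Burkholder's martingale inequality gives the following rule. If $U^{(j)}$ does not depend on individual $j$, then

$$U-U^{(j)}=\mathcal O(1/n)\ \text{ for all }j\quad\Longrightarrow\quad U-\mathbb EU=\mathcal O(n^{-1/2}). \tag{7}$$

Write $x_j=\Psi(g_j)$, with $g_j$ standard Gaussian in $\mathbb R^{p+d}$. We may assume that the signal and noise parts of $\Psi$ are smooth. Mollification preserves Lipschitz constants and changes the maps uniformly by as little as we wish, so it affects neither the limits nor the conclusions.

Call a matrix $J$ with $d$ rows *tame* if $\|J\|\lesssim1$ and $\|JJ^\top\|_F\lesssim\sqrt n$. The Jacobian of $\Psi$ is $[J',\kappa J'']$, where $J'$ has $p$ columns and $\|J'\|,\|J''\|\lesssim1$. Since $\kappa^2\sqrt d=\sqrt n$,

$$\nabla\Psi\text{ is tame everywhere},\qquad \bar x:=\mathbb Ex\text{ has bounded norm}. \tag{8}$$

This property is preserved by orthogonal projections of $x$. Apart from Lemma 3(c), the estimates below use no other property of $\Psi$.

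The Gaussian Poincaré inequality gives $C\preceq\mathbb E[\nabla\Psi\nabla\Psi^\top]+\bar x\bar x^\top$. Hence $\|C\|\lesssim1$ and $\operatorname{tr}C^2\lesssim n$, that is, $C^{1/2}$ is tame. By (3), $c^\top x=\mathcal O(\|c\|)$ for every deterministic vector $c$.

**Lemma 3.**

*(a) For deterministic tame $J$, the $L^n$ norm of $\|J^\top X\|$ is $O(\sqrt n)$.*

*(b) The operator norm of the off-diagonal part of $H$ is bounded in $L^n$. It is therefore almost surely eventually below a constant.*

*(c) $\max_j|H_{jj}|\to0$ almost surely.*

*Proof.* (a) For a unit vector $u$, the variable $\|J^\top Xu\|$ is an $O(1)$-Lipschitz function of $(g_1,\dots,g_n)$. Its second moment is at most

$$\operatorname{tr}(JJ^\top C)+n\|J^\top\bar x\|^2\le\|JJ^\top\|_F\|C\|_F+O(n)\lesssim n.$$

By (3), its $L^n$ norm is $O(\sqrt n)$. Taking the maximum over a $1/2$-net of $5^n$ points multiplies this bound by at most $5$.

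(b) The off-diagonal part of $H$ is four times the average of $P_IHP_{I^c}$ over subsets $I\subset[n]$, where $P_I$ is the coordinate projection. It thus suffices to bound $\|X^\top X'\|/n$ for an independent copy $X'$.

Fix unit vectors $u,u'$ and condition on $X$. The variable $u^\top X^\top X'u'$ has mean of modulus at most $\sqrt n\|X^\top\bar x\|$. Its squared gradient norm is $\sum_j(u'_j)^2\|\nabla\Psi(g'_j)^\top Xu\|^2$. By (a), independence and (3), its $L^n$ norm is $O(n)$. Take the maximum over two $1/4$-nets of $9^n$ points each.

(c) The gradient of $\|x\|^2$ has norm at most a constant times $\|\kappa F(M)\|+\|J'^\top W\|+\kappa\|x\|$. Each term is $\mathcal O(\sqrt n)$. For the first two, use the Poincaré inequality, (3), $p\le Kn$, and the independence of $J'$ and $W$. For the third, use that $\kappa I$ is tame. So $H_{jj}=\mathcal O(n^{-1/2})$. ∎

By (c), the diagonal does not affect our conclusions. **From now on, $H$ has its diagonal set to zero.**

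Let $X_{(j)}$ be $X$ with column $j$ replaced by zero. For $B=Cf(C)$, with $f$ complex-valued, put

$$\Gamma_B=\frac{X^\top BX}{n},\qquad q_j=\frac{X_{(j)}^\top x_j}{n},\qquad q_j^B=\frac{X_{(j)}^\top Bx_j}{n}.$$

**Lemma 4.** *Let $|f|\lesssim1$ on the spectrum of $C$.*

*(a) $\|\Gamma_B\|=\mathcal O(1)$. As maps from $(g_1,\dots,g_n)$ to matrices with the Frobenius norm, $H$ and $\Gamma_B$ have differentials of norm $\mathcal O(n^{-1/2})$.*

*(b) Let $A$ not depend on individual $j$, with $\|A\|_F=\mathcal O(V)$. For $q,q'\in\{q_j,q_j^B\}$,*

$$\|Aq\|=\mathcal O(V/\sqrt n),\qquad(1-\mathbb E_j)\,q^\top Aq'=\mathcal O(V/n),\qquad(1-\mathbb E_j)\,x_j^\top Bx_j=\mathcal O(\sqrt n).$$

*Proof.* Lemma 3(a) shows that $\|C^{1/2}X\|$ and $\|BX\|$ are $\mathcal O(\sqrt n)$. By independence, so is $\max_j\|X_{(j)}^\top\nabla\Psi(g_j)\|$, since the maximum costs a factor $n^{1/n}$ in $L^n$. Part (a) follows from $\|\Gamma_B\|\lesssim\|C^{1/2}X\|^2/n$ and

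$$\|dH\|_F\le\frac2n\max_j\|X_{(j)}^\top\nabla\Psi(g_j)\|\,\|dg\|,\qquad\|d\Gamma_B\|_F\lesssim\frac{\|BX\|}{n}\|dg\|.$$

The same bounds show that the Jacobian of $q$ in $g_j$ has norm $\mathcal O(n^{-1/2})$, and that $\|\mathbb E_jqq^*\|=\mathcal O(1/n)$. Applying (3) conditionally to $\|Aq\|$ gives the first estimate in (b).

The gradient of $q^\top Aq'$ in $g_j$ is then $\mathcal O(V/n)$. That of $x_j^\top Bx_j$ is at most a constant times $\|Bx_j\|=\mathcal O(\sqrt n)$. Apply (3) again. ∎

## Appendix B. Proof of Theorem 1

Let $\Theta_n$ and $w_n$ be associated with $\omega_n$ by Lemma 1, and let $\nu_n$ have Cauchy transform $1/w_n$. The bounds following (2), together with uniqueness, imply $w_n(s)\to w(s)$.

Let $s$ range over a bounded subset of $\mathbb C^+$, with $\eta=\Im s\ge n^{-1/2}$. Put $G=(s-H)^{-1}$. Let $G_j$ be the resolvent of the minor without individual $j$, padded with a zero row and column. Schur's formula gives

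$$G=G_j+G_{jj}\,z_jz_j^\top,\qquad z_j=\mathbf 1_j+G_jq_j,\qquad G_{jj}=\frac1{s-q_j^\top G_jq_j}, \tag{9}$$

where $\mathbf 1_j$ is the $j$th basis vector.

### B.1 Trace of the Resolvent

Define

$$\tau(B)=\tfrac1n\operatorname{tr}G\Gamma_B,\qquad\tau_j(B)=\tfrac1n\operatorname{tr}G_j\Gamma_B,\qquad\bar w=s-\mathbb E\tau(C).$$

Call $V\ge1$ *admissible* if

$$\tfrac1n\operatorname{tr}|G|^4=\mathcal O(V^4),\qquad\operatorname{dist}\big(\bar w,\{0\}\cup\operatorname{sp}C\big)\ge1/V.$$

Since $\Gamma_C\succeq0$, we have $\Im\bar w\ge\eta$. So $V=\max(1,1/\eta)$ is always admissible.

**Proposition 1.** *For admissible $V$,*

$$G_{jj}=\frac1{\bar w}+\mathcal O\Big(\frac{V^6}{\sqrt n}\Big),\qquad\operatorname{tr}G=\frac n{\bar w}+\mathcal O(V^9),\qquad\Theta_n(\bar w)=s+O\Big(\frac{V^{12}}n\Big).$$

*Proof.* Take first $B=Cf(C)$ with $|f|\lesssim1$.

*Concentration.* We have $\|G\|_F=\mathcal O(V\sqrt n)$. The same holds for $G_j$, because $G-G_j$ has rank one and norm at most $2/\eta$. Hence $\tau(B)$, $\tau_j(B)$, $\bar w$ and $\|z_j\|$ are $\mathcal O(V)$.

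Hölder's inequality for Schatten norms shows that $\|G^2\|_F$ and $\|G\Gamma_BG\|_F$ are $\mathcal O(V^2\sqrt n)$. Since $dG=G\,dH\,G$, Lemma 4(a) and (3) give

$$\operatorname{tr}G-\mathbb E\operatorname{tr}G=\mathcal O(V^2),\qquad\tau(B)-\mathbb E\tau(B)=\mathcal O(V^2/n). \tag{10}$$

By (9),

$$\tau(B)-\tau_j(B)=\tfrac1nG_{jj}\,z_j^\top\Gamma_Bz_j=G_{jj}\cdot\mathcal O(V^2/n). \tag{11}$$

This is $\mathcal O(V^2/\sqrt n)$, since $|G_{jj}|\le\sqrt n$.

*Diagonal entries.* We have $\mathbb E_j[q_j^\top G_jq_j]=\tau_j(C)$. By Lemma 4(b), (10) and (11),

$$\varepsilon_j:=q_j^\top G_jq_j-\mathbb E\tau(C)=\mathcal O(V^2/\sqrt n).$$

Now $G_{jj}=\bar w^{-1}+\bar w^{-1}G_{jj}\varepsilon_j$. Inserting $|G_{jj}|\le\sqrt n$ gives $G_{jj}=\mathcal O(V^3)$. Inserting this new bound gives the first claim.

It also improves (11) to $\mathcal O(V^5/n)$, so $\mathbb E\varepsilon_j=O(V^5/n)$. The identity $G_{jj}=\bar w^{-1}+\bar w^{-2}\varepsilon_j+\bar w^{-2}G_{jj}\varepsilon_j^2$ then yields $\mathbb EG_{jj}=\bar w^{-1}+O(V^9/n)$. With (10), this is the second claim.

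*The equation.* By (9), $(G\Gamma_B)_{jj}=G_{jj}U_j$, where

$$U_j=\tfrac1nx_j^\top Bx_j+q_j^\top G_jq_j^B,\qquad\mathbb E_jU_j=\tfrac1n\operatorname{tr}BC+\tau_j(BC).$$

As above, $\mathbb EU_j=O(V)$ and $U_j-\mathbb EU_j=\mathcal O(V^2/\sqrt n)$. Thus $\mathbb E[G_{jj}U_j]=\mathbb EG_{jj}\,\mathbb EU_j+O(V^8/n)$, and

$$\bar w\,\mathbb E\tau(B)=\tfrac1n\operatorname{tr}BC+\mathbb E\tau(BC)+O(V^{11}/n).$$

Apply this to $B=V^{-1}C(\bar w-C)^{-1}$ and multiply by $V$. We obtain $\mathbb E\tau(C)=\int(\bar w-t)^{-1}\omega_n(dt)+O(V^{12}/n)$, which is the third claim. ∎

Now let $\eta\ge n^{-1/20}$ and $V=\max(1,1/\eta)$. The error in the third claim is $o(\eta)$, so uniqueness gives $\bar w=w_n(s+O(V^{12}/n))$. Since $w_n(s)-s$ is bounded, Cauchy's estimate gives $|w_n'|\lesssim1/\eta$. Therefore

$$\bar w=w_n(s)+O(\eta^{-13}/n),\qquad\operatorname{tr}G=\frac n{w_n(s)}+\mathcal O(\eta^{-15}). \tag{12}$$

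Taking $s$ in a fixed countable dense set proves the convergence to $\nu$.

### B.2 Bilinear Forms

For a function $\phi$ of one individual, put $[\phi]=(\phi_j)_j/\sqrt n$ and $\mathcal T\phi=x^\top\mathbb E[x\phi]$. The operator $\mathcal T$ is self-adjoint on $L^2$, its nonzero eigenpairs are $(t_a,e_a)$, and its spectral measure at $\ell$ is $\sigma_n$.

**Proposition 2.** *For fixed $s\in\mathbb C^+$ and $\phi,\phi'=\mathcal O(1)$,*

$$[\phi]^\top G[\phi']=\mathbb E\big[\phi'\,(w_n(s)-\mathcal T)^{-1}\phi\big]+\mathcal O(n^{-1/2}).$$

*The same holds with $G_j$ in place of $G$.*

*Proof.* Call the left side $S(\phi,\phi')$. The vector $G_j[\phi]$ does not depend on individual $j$, so Lemma 4(b) gives

$$\sqrt n\,z_j^\top[\phi]=\phi_j+\sqrt n\,q_j^\top G_j[\phi]=\mathcal O(1). \tag{13}$$

By (9), replacing $G$ by $G_j$ changes $S$ by $\mathcal O(1/n)$. By (7), $S-\mathbb ES=\mathcal O(n^{-1/2})$.

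Exchangeability and (9) give

$$\mathbb ES(\phi,\phi')=\mathbb E\big[\phi_jG_{jj}\big(\phi'_j+\sqrt n\,q_j^\top G_j[\phi']\big)\big].$$

We may replace $G_{jj}$ by $1/w_n$ at a cost $O(n^{-1/2})$. Moreover, $\mathbb E_j[\sqrt n\,\phi_jq_j]$ agrees with $[\mathcal T\phi]$ outside coordinate $j$. Hence

$$\mathbb ES\big((w_n-\mathcal T)\phi,\phi'\big)=\mathbb E[\phi\phi']+O(n^{-1/2}).$$

Finally, replace $\phi$ by

$$(w_n-\mathcal T)^{-1}\phi=w_n^{-1}\big(\phi+x^\top(w_n-C)^{-1}\mathbb E[x\phi]\big).$$

This function is $\mathcal O(1)$, because $\|\mathbb E[x\phi]\|\lesssim\|C\|^{1/2}\|\phi\|_{L^2}$. ∎

The choice $\phi=\phi'=\ell$ proves the convergence to $\nu_y$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Absence of Eigenvalues: the Case $r=0$

On a complex neighborhood of $t$, $\Theta_n\to\Theta$ uniformly, and $\Theta'(t)=\alpha(t)>0$. So for some fixed $\epsilon>0$, $\Theta_n$ has an analytic inverse on the disc $|s-\xi|<4\epsilon$. This inverse has bounded derivative, is real on the real axis, and stays at a fixed distance from $\{0\}\cup\operatorname{sp}C$.

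It maps the upper half-disc into $\mathbb C^+$, so it equals $w_n$ there. In particular, $\nu_n$ gives no mass to $(\xi-4\epsilon,\xi+4\epsilon)$. The function $w$ extends to the disc in the same way.

We use the rational test functions of Bai and Silverstein (1998). Let $\eta=n^{-1/20}$ and

$$R_{\lambda_0}(\lambda)=\prod_{l=1}^{11}\frac{\eta^2}{(\lambda-\lambda_0)^2+l^2\eta^2}=\eta\sum_{l=1}^{11}c_l\,\Im\frac1{s_l-\lambda},\qquad s_l=\lambda_0+\mathrm il\eta.$$

The $c_l$ are absolute constants given by partial fractions. For $|\lambda_0-\xi|\le3\epsilon$, we have $n\int R_{\lambda_0}\,d\nu_n\lesssim n\eta^{22}=\eta^2$. Thus

$$\operatorname{tr}R_{\lambda_0}(H)\lesssim\eta^2+\eta\sum_l\Big|\operatorname{tr}G(s_l)-\frac n{w_n(s_l)}\Big|. \tag{14}$$

Every eigenvalue within $\eta$ of $\lambda_0$ contributes at least a positive constant to the left side.

*First pass.* Insert (12) and sum (14) over a grid of mesh $\eta$. The number of eigenvalues in $[\xi-3\epsilon,\xi+3\epsilon]$ is $\mathcal O(\eta^{-15})$.

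*Second pass.* For $|\lambda_0-\xi|\le2\epsilon$, it follows that

$$\tfrac1n\operatorname{tr}|G(s_l)|^4\le\epsilon^{-4}+\mathcal O(\eta^{-19}/n)=\mathcal O(1).$$

Also $\bar w=w_n(s_l)+o(1)$ by (12). A constant $V$ is therefore admissible. Proposition 1 and the bound on $w_n'$ in the disc give $\bar w=w_n(s_l)+O(1/n)$ and $\operatorname{tr}G(s_l)=n/w_n(s_l)+\mathcal O(1)$.

Now (14) reads $\operatorname{tr}R_{\lambda_0}(H)=\mathcal O(\eta)$. The probability of an eigenvalue within $\eta$ of $\lambda_0$ is thus $O(\eta^k)$ for every $k$. A union bound and Borel–Cantelli show that, almost surely for large $n$, $[\xi-2\epsilon,\xi+2\epsilon]$ contains no eigenvalue.

### C.2 Isolated Eigenvalues

Let $x^0$ be the projection of $x$ orthogonally to the $r$ spike eigenvectors of $C$. Define $H^0$, $G^0$ and $\mathcal T^0$ from $x^0$. This model satisfies (8) and has the same $\omega$, so C.1 applies to $H^0$.

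Let $U$ have as columns the $r$ vectors $[e_a]$ of the spikes, and let $D=\operatorname{diag}(t_a)$. Almost surely, $U^\top U\to I_r$ and

$$H=H^0+UDU^\top+o(1),$$

the error being the diagonal of $UDU^\top$.

Since $\mathcal T^0e_a=0$, Proposition 2 gives

$$U^\top G^0(s)U\longrightarrow I_r/w(s) \tag{15}$$

on a countable dense subset of $\mathbb C^+$. The left side is analytic and locally bounded on $|s-\xi|<2\epsilon$. By Vitali's theorem, (15) holds locally uniformly on that disc.

As in Benaych-Georges and Nadakuditi (2011), the eigenvalues of $H^0+UDU^\top$ in the disc are the zeros, with multiplicity, of

$$\det\big(I_r-DU^\top G^0(s)U\big)\longrightarrow\big(1-t/w(s)\big)^r.$$

The limit vanishes only at $\xi$, to order $r$. Hurwitz's theorem gives the number of eigenvalues and their limit.

If $\|C\|\to t$, then C.1 applies to $H$ at every $t'>t$, and $\Theta$ maps $(t,\infty)$ onto $(\xi,\infty)$. Compactness and Lemma 3(b) exclude eigenvalues in $[\xi+\epsilon,\infty)$.

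### C.3 Eigenvector Alignment

Near $t$, the measure $\sigma$ is concentrated at $t$. So the only singularity of the Cauchy transform of $\nu_y$ near $\xi$ is a pole of residue $\sigma(\{t\})/w'(\xi)=\sigma(\{t\})\alpha(t)$. Theorem 1 and C.2 complete the proof of (i).

For (ii), observe that $\zeta_n$ is the largest atom of $\sum_i\langle\hat u_i,y\rangle^2\delta_{\lambda_i}$. By weak convergence, $\limsup\zeta_n$ is at most the largest atom of $\nu_y$.

Fix $\lambda\in\mathbb R$, and choose $\eta\downarrow0$ along which the bounded quantity $w_\eta=w(\lambda+\mathrm i\eta)$ converges to some $w_0$. Then

$$\nu_y(\{\lambda\})=\lim\int\frac{\mathrm i\eta}{w_\eta-t}\,\sigma(dt).$$

The integrand has modulus at most $\eta/\Im w_\eta\le1$ and tends to zero for $t\ne w_0$. The mass is therefore zero unless $w_0$ is real. In that case, (2) and Fatou's lemma give

$$\nu_y(\{\lambda\})\le\sigma(\{w_0\})\limsup\frac{\eta}{\Im w_\eta}\le\sigma(\{w_0\})\,\alpha(w_0)\le\zeta.\qquad∎$$

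## Appendix D. Proof of Theorem 3

### D.1 Reduction to a Resolvent

Put $u=[e]$. By C.2, $\hat u$ is asymptotically proportional to $G^0(\xi)u$. Differentiating (15) gives $\|G^0(\xi)u\|^2\to1/(\alpha t^2)$. Hence $\hat u=\sqrt\alpha\,t\,G^0(\xi)u+o(1)$.

Fix a small $\eta>0$, let $s=\xi+\mathrm i\eta$, and put $\tilde u=\Re\big(w_n(s)G^0(s)u\big)$. Since $H^0$ has no eigenvalue near $\xi$, almost surely

$$\limsup\|\hat u-\sqrt\alpha\,\tilde u\|\le K'\eta, \tag{16}$$

where $K'$ is a constant independent of $\eta$.

In the rest of this appendix, $x$, $X$, $\Psi$ and $G$ refer to the projected model, so $\mathbb E[ex]=0$. By (9), (13) and Proposition 1,

$$\sqrt n\,\tilde u_j=e_j+x_j^\top\beta+\mathcal O(n^{-1/2}),\qquad\beta=\frac{X\,\Re(G_ju)}{\sqrt n}. \tag{17}$$

The vector $\beta$ is independent of individual $j$, and $x_j^\top\beta=\mathcal O(1)$. It has two further properties.

First, for deterministic unit $c$, Proposition 2 and $\mathbb E[ex]=0$ give

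$$c^\top\beta=\Re\big([c^\top x]^\top G_j[e]\big)=\mathcal O(n^{-1/2}). \tag{18}$$

Second, let $J$ be deterministic and tame. The vector $J^\top\beta$ has norm $\mathcal O(1)$ and differential of norm $\mathcal O(n^{-1/2})$. This follows from Lemmas 3(a) and 4(a), and from the fact that $e$ is an $O(1)$-Lipschitz function of $g$. By (3), for tame $J,J'$,

$$\beta^\top J'J^\top\beta=\mathbb E\big[\beta^\top J'J^\top\beta\big]+\mathcal O(n^{-1/2}), \tag{19}$$

and the expectation is bounded.

### D.2 Asymptotic Normality

Write $g=g_j$, $Y=\Psi(g)^\top\beta$, $\psi_\theta(g)=\mathbb E[\exp(\mathrm i\theta Y)\mid g]$ and $\bar\psi(\theta)=\mathbb E\psi_\theta$. Let $\theta$ range over a bounded interval. By (18), $\|\nabla\psi_\theta\|\lesssim n^{-1/2}$. Hence

$$\psi_\theta(g)=\bar\psi(\theta)+\mathcal O(n^{-1/2}). \tag{20}$$

Apply (4) conditionally on $\beta$:

$$\mathbb E\big[(Y-\bar x^\top\beta)\exp(\mathrm i\theta Y)\big]=\mathrm i\theta\int_0^1\mathbb E\big[\beta^\top\nabla\Psi(g^\varrho)\nabla\Psi(g)^\top\beta\ \exp(\mathrm i\theta Y)\big]\,d\varrho.$$

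We make three changes, each at a cost $O(n^{-1/2})$:

1. By (18), drop $\bar x^\top\beta$.
2. By (19), replace the quadratic form by its mean over $\beta$.
3. Integrate the exponential over $\beta$ and, by (20), replace the result by $\bar\psi(\theta)$.

By (4), the remaining integral is $\varsigma_n^2=\mathbb E\operatorname{Var}(Y\mid\beta)$, which is bounded. We have shown that $\bar\psi'(\theta)=-\theta\varsigma_n^2\,\bar\psi(\theta)+O(n^{-1/2})$. Since $\bar\psi(0)=1$, this gives $\bar\psi(\theta)=\exp(-\varsigma_n^2\theta^2/2)+O(n^{-1/2})$.

For any bounded function $\chi$, (17) and (20) now yield

$$\mathbb E\big[\chi(\ell_j)\exp(\mathrm i\theta\sqrt n\,\tilde u_j)\big]=\mathbb E\big[\chi(\ell)\exp(\mathrm i\theta e)\big]\exp(-\varsigma_n^2\theta^2/2)+o(1). \tag{21}$$

### D.3 Empirical Distribution

Let $\mathcal A=\frac1n\sum_i\chi(\ell_i)\exp(\mathrm i\theta\sqrt n\,\tilde u_i)$. Define $\mathcal A^{(j)}$ by omitting $i=j$ and replacing $G$ by $G_j$ in $\tilde u$. By (9) and (13), this replacement changes $\sqrt n\,\tilde u$ by $\Re(\vartheta_jz_j)$, for a scalar $\vartheta_j=\mathcal O(1)$.

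Expand $n(\mathcal A-\mathcal A^{(j)})$ to first order. The remainder and the omitted term are bounded by a constant times $1+|\vartheta_j|^2\|z_j\|^2=\mathcal O(1)$. The linear term is $\vartheta_jc^\top q_j+\bar\vartheta_jc'^\top q_j$, where $c,c'$ do not depend on individual $j$ and have norm $O(\sqrt n)$. It is $\mathcal O(1)$ by Lemma 4(b). So (7) gives $\mathcal A-\mathbb E\mathcal A\to0$ almost surely.

It remains to identify $\varsigma_n$. From (17), (18) and $\mathbb E[ex]=0$, we get $\mathbb E\|\tilde u\|^2=1+\varsigma_n^2+o(1)$. By Lemma 4(a) and (3), $\|\tilde u\|^2-\mathbb E\|\tilde u\|^2=\mathcal O(n^{-1/2})$. Then (16) implies

$$\limsup\big|\alpha\varsigma_n^2-(1-\alpha)\big|\lesssim\eta.$$

Use (21) at $\sqrt\alpha\,\theta$ with $\chi(\ell)=\exp(\mathrm i\theta'\ell)$, apply (16), and let $\eta\downarrow0$ along a sequence. Almost surely, the empirical characteristic function of $(\ell_j,\sqrt n\,\hat u_j)$ converges at every rational point to that of the stated law. The empirical measures have bounded second moments, so they converge weakly.

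For $\alpha<1$, the second coordinate of the limit has no atom at zero, and the accuracy formula follows. ∎

## Appendix E. Proof of Theorem 4

The infimum in $\mathcal R_n$ is at most the average under any prior. Take $y$ uniform on the sphere and, independently, $A=OA_0$ with $O$ Haar distributed on the orthogonal group of $\mathbb R^d$.

Let $L(X\mid y)$ be the density of $X$ given $y$, averaged over $O$. By Gaussian invariance,

$$L(O'XR^\top\mid Ry)=L(X\mid y)\qquad\text{for all orthogonal }O',R.$$

Choose an orthonormal eigenbasis $(\hat u_i)$ of $X^\top X$, and let $R=I-2\hat u_i\hat u_i^\top$. The matrices $XR^\top$ and $X$ have the same Gram matrix, so $XR^\top=O'X$ for some orthogonal $O'$. Therefore $L(X\mid Ry)=L(X\mid y)$.

The posterior of $y$ is thus invariant under changing the sign of any one coordinate in this basis. For every unit-vector estimator $\tilde y$, the cross terms vanish and

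$$\mathbb E\big[\langle\tilde y,y\rangle^2\mid X\big]=\sum_i\langle\tilde y,\hat u_i\rangle^2\,\mathbb E\big[\langle\hat u_i,y\rangle^2\mid X\big]\le\mathbb E[\zeta_n\mid X].$$

Under (6), the law of $\sum_i\langle\hat u_i,y\rangle^2\delta_{\lambda_i}$ depends neither on $O$ nor on $y$. (Here $H$ is the original matrix of Section 3.) We may therefore compute it with $A=A_0$ and uniform sign labels. Since $0\le\zeta_n\le1$, Theorem 2(ii) gives $\limsup\mathcal R_n\le\zeta$.

Conversely, suppose that $\zeta$ is attained at a simple isolated spike $t$. By Theorem 2(i), the eigenvector whose eigenvalue is closest to $\Theta(t)$ has limiting alignment $\zeta$. By the same invariance, its expected alignment is the same for all $(A,y)$ in the class. Hence $\mathcal R_n\to\zeta$.

When $A_0^\top A_0=\|h\|^2I_p$, the measures $\omega$ and $\sigma$ are those of the nested model. Either $\zeta=0$ and the upper bound suffices, or $\zeta$ is attained at the single spike. In both cases the limit is (5). ∎
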